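# Copying and Similarity of Information in Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Platforms homogenize information by replacing what one person sees with what another has seen. We ask whether more copying supports more symmetric pure equilibria in symmetric binary-action coordination games. Signals are exchangeable, copying is anonymous and blind to content, and agents see only their final signal. Copying always raises similarity in the Concentration Along the Diagonal order, yet it can eliminate a bank run. In each population there is a tipping point beyond which further copying expands the equilibrium set of every such game, whatever the initial information. Our main result is that the tipping point stays bounded as the population grows if and only if the genealogy of the signals, a Λ-coalescent, comes down from infinity. Under pairwise copying, it is the date at which exactly two sources are most likely to survive. In a large population, two agents then share a source with probability about 0.726. We also characterize the payoffs for which copying never removes an equilibrium.

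## 1. Introduction

A common account of recent bank runs holds that depositors ran together because they had read the same things. Basak, Deb and Kuvalekar (2026), henceforth BDK, give this account a precise form. Their Concentration Along the Diagonal (CAD) order characterizes the changes in information that expand the equilibrium set of every coordination game with payoffs affine in the aggregate action. Their strong order, sCAD, does the same for arbitrary increasing payoffs. The latter class includes threshold games, in which a bank fails once enough depositors withdraw.

These orders compare two distributions of signals. They leave open whether a process that homogenizes information moves the distribution upward. We study the simplest such process, in which one agent's content replaces the content of others.

### Copying and Coordination: A puzzle

Each of three depositors has a news item in her feed. Items are independent, and each is alarming with probability 4/5. A depositor who is not alarmed never runs. An alarmed depositor who runs gains 1 if someone else runs, and loses 19 if she runs alone. Running on an alarming item is therefore an equilibrium exactly when an alarmed depositor assigns probability at most 1/20 to being the only one alarmed.

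Before anyone reads her feed, a platform performs $r$ rounds of copying. In each round it picks a random ordered pair and overwrites the first depositor's item with the second's. Depositors know $r$, but not which pairs were picked.

Without copying, an alarmed depositor is alone with probability 1/25, so the run is an equilibrium. After one round, the other two hold copies of the same item with probability 1/3, and otherwise someone holds the same item as she does. She is now alone with probability 1/15, and the run disappears. After $r\ge1$ rounds the probability is $\frac1{15}(\frac23)^{r-1}$. So the run returns at the second round and never disappears again.

Copying has two effects here. It makes others more likely to resemble a given agent, which is what CAD records. It also makes others resemble each other, which raises the chance that they all differ from her at once. In the example the first effect wins after a tipping point. We ask whether this remains true with many agents: *is there an amount of copying, independent of the population, the game and the initial information, beyond which more copying can only add equilibria?*

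The answer depends on how content spreads. We describe a copying technology by a measure Λ that governs the share of the population reached by a post. Theorem 1 shows that a population-independent tipping point exists if and only if an explicit series converges. The condition says that any positive amount of copying leaves even an infinite population with finitely many sources. When it fails, the intuition fails at every date. Given any two amounts of copying, and a large enough population with i.i.d. initial signals, there is a threshold game in which the larger amount yields a strictly smaller maximal run.

Theorem 2 solves the case of pairwise copying exactly. A later date dominates an earlier one, for all games and all initial information, if and only if the probability that exactly two sources survive is weakly lower. Once two agents share a source with probability 0.726, further copying expands the equilibrium set in a population of any size. This is false with 0.725 in place of 0.726.

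We then look before the tipping point. Theorem 3 shows that a two-sided bound on the curvature of payoffs is necessary and sufficient for copying never to remove an equilibrium. Proposition 3 shows that pairwise copying can at most halve a participant's expected benefit from the participation of others, and that this factor is sharp.

### 1.1. Related Literature

The orders, the games and the argument of Lemma 1 are due to BDK. For two agents CAD goes back to Meyer (1990), whose elementary transformations can be read as copying steps. Basak, Deb and Kuvalekar (2024) illustrate CAD by mixing independent signals with perfectly correlated ones. With two agents, a copy always produces unanimity. The difficulty we study arises when a copy reaches only part of the population.

Dahleh, Tahbaz-Salehi, Tsitsiklis and Zoumpoulis (2016) relate multiplicity in global games to the pattern of signals that agents have in common. De Martí and Milán (2018) study regime change when neighbors pool their signals. We hold each agent's own information fixed and ask for comparisons that are valid for all increasing payoffs and all initial distributions.

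Pairwise copying is the Moran model, which is close to the recruitment model of Kirman (1993). Its genealogy is the coalescent of Kingman (1982). The general genealogy is the Λ-coalescent of Pitman (1999), Sagitov (1999) and Donnelly and Kurtz (1999). Our series condition is Schweinsberg's (2000) criterion for coming down from infinity. In that language, Theorem 1 says that the same criterion decides whether the size of a type, conditioned on fixation, becomes stochastically increasing after a time independent of the population size and the starting point. We are not aware of an earlier result of this kind. The proof uses the standard Poisson construction (see Hénard, 2015) and a moment bound in the spirit of Berestycki, Berestycki and Limic (2010). It also borrows the doubling idea behind Tauberian theorems for dominated variation (de Haan and Stadtmüller, 1985).

## 2. Notions of Similarity and Copying

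There are $N\ge3$ agents, labelled $0,1,\dots,n$ with $n=N-1$. Write $[j]=\{1,\dots,j\}$. An *information structure* $\mathcal G$ is an exchangeable distribution of $(X_0,\dots,X_n)$ on $\mathcal S^N$, where $\mathcal S$ is finite and every signal has positive probability. Let $\mathcal G_s$ be this distribution conditional on $X_0=s$. For $K\subseteq\mathcal S$, let $I(K)$ be the number of agents $j\ne0$ with $X_j\in K$.

### 2.1. Orders and games

**Definition 1 (CAD and sCAD; BDK).** Let $\mathcal F$ and $\mathcal G$ have the same marginals.

1. $\mathcal F\succeq_{CAD}\mathcal G$ if $\mathcal F_s(X_1=s')\le\mathcal G_s(X_1=s')$ whenever $s'\ne s$.
2. $\mathcal F\succeq_{sCAD}\mathcal G$ if $\mathcal F_s(I(K)\ge m)\ge\mathcal G_s(I(K)\ge m)$ whenever $s\in K\subseteq\mathcal S$ and $m\in[n]$.

In a *coordination game* $\Gamma$, each agent chooses whether to participate. If her signal is $s$ and $A$ others participate, her net payoff from participating is
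$$\alpha(s)+\beta(s)h(A),$$
where $\beta\ge0$ and the *aggregator* $h$ is nondecreasing. In a *threshold game*, $h(A)=\mathbf 1\{A\ge m\}$ for some $m\in[n]$.

An *equilibrium* is a symmetric pure Bayes-Nash equilibrium, identified with the set $K$ of participating signals. Let $\mathcal E(\Gamma,\mathcal G)$ be the set of equilibria. Let $\mathcal V(\Gamma,\mathcal G)$ be the largest probability with which an agent participates in an equilibrium.

**Lemma 1.** *Let $\mathcal F$ and $\mathcal G$ have the same marginals.*

1. *Fix $h$. Then $\mathcal E(\Gamma,\mathcal F)\supseteq\mathcal E(\Gamma,\mathcal G)$ for all $\Gamma$ with aggregator $h$ if and only if, for all $K$, the difference $\mathbb E_{\mathcal F_s}h(I(K))-\mathbb E_{\mathcal G_s}h(I(K))$ is nonnegative for $s\in K$ and nonpositive for $s\notin K$.*
2. *If $\mathcal F\succeq_{sCAD}\mathcal G$, the inclusion holds in every coordination game. Otherwise $\mathcal V(\Gamma,\mathcal F)<\mathcal V(\Gamma,\mathcal G)$ in some threshold game.*

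### 2.2. Copying technologies

**Definition 2 (Copying technology).** A copying technology is a probability measure $\Lambda$ on $[0,1)$. Each group of $k\ge2$ agents is selected at Poisson rate
$$\lambda_{N,k}=\int y^{k-2}(1-y)^{N-k}\,\Lambda(dy),$$
independently across groups and of the signals. When a group is selected, the signal of a uniformly chosen member replaces the signals of the others. We write $\mathcal G^t$ for the distribution of signals at date $t$, starting from $\mathcal G$.

In words, posts with reach $y$ arrive at rate $y^{-2}\Lambda(dy)$, and each agent is involved in such a post with probability $y$. An atom at zero represents copying between pairs. We call $\Lambda=\delta_0$ *pairwise copying*.

The game is played once, at a commonly known date $t$, and each agent sees only her current signal. Copying therefore preserves exchangeability and marginals. Also, $(\mathcal G^t)^u=\mathcal G^{t+u}$.

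Trace each date-$t$ signal back to the agent who held it at date 0, its *source*. While $b$ distinct lines are being traced, any given $k$ of them merge at rate $\sum_i\binom{N-b}{i}\lambda_{N,k+i}=\lambda_{b,k}$. So the partition of agents by source is distributed as the *Λ-coalescent* $\Pi_t$, the Markov chain that starts from singletons and merges blocks at these rates.

Rank the blocks $0,1,2,\dots$ by their least elements. Sources are distinct agents chosen independently of the signals, so exchangeability gives the following representation.

> To sample from $\mathcal G^t$, draw $X\sim\mathcal G$ independently of $\Pi_t$, and give the signal $X_j$ to the block of rank $j$.

Two given agents share a source with probability $\rho(t)=1-e^{-t}$ under every technology. Dates are thus comparable across technologies and populations.

### 2.3. Comparing the notions

**Proposition 1.** *For every $\Lambda$, every $\mathcal G$ and all $t<t'$, we have $\mathcal G^{t'}\succeq_{CAD}\mathcal G^t$.*

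*Proof.* For $s'\ne s$, the representation gives $\mathcal G^t_s(X_1=s')=e^{-t}\mathcal G_s(X_1=s')$. ∎

The strong order asks for much more. It does not allow agreement that falls short of unanimity to become more likely.

**Proposition 2.** *If $\mathcal F\succeq_{sCAD}\mathcal G$, then for each $s$ the event "$X_0=X_1=s$, but some agent's signal is not $s$" is no more likely under $\mathcal F$ than under $\mathcal G$.*

*Proof.* Let $M$ be the number of agents with signal $s$, and let $\phi$ be nondecreasing on $\{0,\dots,n\}$. Apply Definition 1 with $K=\mathcal S\setminus\{s\}$ and average over the signals in $K$. This shows that
$$\mathbb E[\phi(M);X_0\ne s]=\mathbb E\Big[\tfrac{N-M}{N}\phi(M);\,M<N\Big]$$
is weakly lower under $\mathcal F$. For $\phi(M)=\frac{M(M-1)}{(N-1)(N-M)}$, this is the probability of the stated event. ∎

## 3. Copying and Coordination

Fix $s\in K$, and suppose that initially agent 0 has signal $s$ and exactly $i$ others have signals in $K$. Those others form a uniformly random $i$-element subset $J$ of $[n]$. Let $Y^i_t$ count the agents other than 0 whose block in $\Pi_t$ has rank in $\{0\}\cup J$. By the representation,
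$$\mathcal G^t_s(I(K)\in\cdot)=\sum_{i=0}^n\mathcal G_s(I(K)=i)\,\mathbb P(Y^i_t\in\cdot).\tag{1}$$

### 3.1. The tipping point

**Definition 3 (Tipping point).** The tipping point $t_N(\Lambda)$ is the smallest $T\ge0$ such that $\mathcal G^{t'}\succeq_{sCAD}\mathcal G^t$ for all $t'>t\ge T$ and all $N$-agent information structures $\mathcal G$.

By Lemma 1, it is the date from which copying expands the equilibrium set of every coordination game.

For fixed $N$ the tipping point is finite. The generator of $\Pi_t$ is triangular, so each function $\mathbb P(Y_t^i<m)$ is a finite sum of polynomials times real exponentials, and is eventually monotone. It is nonnegative and tends to zero, so it is eventually nonincreasing. Finiteness then follows from (1).

To describe what happens as $N$ grows, define
$$\kappa_j=\sum_{i=0}^{j-1}\int(1-y)^i\,\Lambda(dy).$$
This is the rate at which an agent is selected together with at least one of $j$ given others.

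**Theorem 1.** *Let $\Lambda$ be a copying technology.*

1. *If $\sum_{j\ge1}1/(j\kappa_j)<\infty$, then $\sup_N t_N(\Lambda)<\infty$. Thus there is $T$, depending only on $\Lambda$, such that*
$$\mathcal E(\Gamma,\mathcal G^{t'})\supseteq\mathcal E(\Gamma,\mathcal G^t)\quad\text{for all }t'>t\ge T,$$
*for every $N$, every $\mathcal G$ and every coordination game $\Gamma$.*
2. *If the series diverges, then $t_N(\Lambda)\to\infty$. Moreover, fix any $0\le t<t'$, and let the initial signals be i.i.d. from a fixed nondegenerate distribution. For every sufficiently large $N$, some threshold game, which may depend on $N$, has $\mathcal V(\Gamma,\mathcal G^{t'})<\mathcal V(\Gamma,\mathcal G^t)$.*

The proof is in Appendix A.2. Part 2 rests on Proposition 2. When the series diverges, a large population retains many sources at every date. Pairwise agreement then rises while unanimity remains negligible, which sCAD forbids.

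For part 1, consider an agent who fears that fewer than $m$ others will join her. If exactly two sources survive, the next merger puts everyone on her side. If three or more survive, a merger may strengthen the other side. So it suffices to show that states with two sources dominate.

The difficulty is that they must dominate *conditional on the agent's own block being small*. The probability of that event can vanish as $N$ grows, so unconditional estimates are of no use. We first condition on the agent not sharing a source with any of $r$ given others. A correlation inequality bounds the number of sources under this conditioning. We then show that doubling $r$ lowers the probability of this event by at most a constant factor. This lets us pass to the event that her block is small, with constants independent of $N$ and $m$.

### 3.2. Pairwise copying

Under pairwise copying $\kappa_j=j$, so the tipping point is bounded. It can also be computed. Let $f_N(t)$ be the probability that exactly two sources survive at date $t$.

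**Theorem 2.** *Let $\Lambda=\delta_0$.*

1. *For $0\le t<t'$, the following are equivalent.*
   - *(a) $f_N(t')\le f_N(t)$.*
   - *(b) $\mathcal G^{t'}\succeq_{sCAD}\mathcal G^t$ for every $\mathcal G$.*
   - *(c) $\mathcal G^{t'}\succeq_{sCAD}\mathcal G^t$ for every $\mathcal G$ with i.i.d. binary signals.*
   - *(d) $\mathcal E(\Gamma,\mathcal G^{t'})\supseteq\mathcal E(\Gamma,\mathcal G^t)$ for every $\mathcal G$ and every coordination game $\Gamma$.*
2. *The tipping point $t_N$ is the unique maximizer of $f_N$. It increases strictly in $N$ to a limit $t^*$, where $q=e^{-t^*}$ is the unique root in $(0,1)$ of*
$$\sum_{j\ge2}(-1)^j(2j-1)\binom j2^2q^{\binom j2}=0.$$
*In particular, $0.725<\rho(t^*)<0.726$.*

Numerically, $\rho(t_N)$ is about 0.42 for three agents, 0.66 for ten and 0.72 for a hundred. The function $f_N$ is the derivative of the probability that all agents share one source. That probability is S-shaped in time, and the tipping point is its inflection point.

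Two sources matter for the following reason. Once two sources become less likely, so does every larger number, and every partition other than unanimity loses probability. Conversely, if the opposing signal is rare, the likeliest way for an agent to be isolated is that everyone else has copied a single other source.

### 3.3. Before the tipping point

By Proposition 1, copying always expands the equilibrium set of an affine game. The next result shows how far this extends. Let $d_k=h(k)-h(k-1)$.

**Theorem 3.** *Fix $N$ and a nondecreasing $h$. The following are equivalent.*

1. *For $k=2,\dots,N-1$,*
$$\frac{k-1}{k+1}\,d_{k-1}\le d_k\le\frac{N-k+2}{N-k}\,d_{k-1}.$$
2. *$\mathcal E(\Gamma,\mathcal G^{t'})\supseteq\mathcal E(\Gamma,\mathcal G^t)$ for every $\Lambda$, every $\mathcal G$, all $t<t'$ and every $\Gamma$ with aggregator $h$.*
3. *The same holds for pairwise copying and binary signals.*

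Copying produces a mean-preserving spread in the number $k$ of participants. The lower bound says that their total benefit $kh(k-1)$ is convex, so a spread strengthens their incentives. The upper bound is the corresponding condition for nonparticipants. Every threshold game violates the bounds. For $a>0$, the aggregator $h(A)=e^{aA/N}$ satisfies them for all $N$ exactly when $a\le2$.

When the bounds fail, the loss from pairwise copying is still limited.

**Proposition 3.** *Under pairwise copying, for every $\mathcal G$, all $t<t'$, all $s\in K$ and every nondecreasing $h\ge0$,*
$$\mathbb E_{\mathcal G^{t'}_s}h(I(K))\ge\tfrac12\,\mathbb E_{\mathcal G^t_s}h(I(K)).$$
*No larger constant is valid for all $N$.*

## 4. Applications

### 4.1. Viral content

Let $\Lambda$ be the Beta$(2-\nu,\nu)$ distribution, with $0<\nu<2$. Posts that reach more than a small share $y$ of the population then arrive at a rate of order $y^{-\nu}$. Since $\int(1-y)^i\Lambda(dy)$ has order $i^{\nu-2}$, the rate $\kappa_j$ has order $j^{\nu-1}$ if $\nu>1$, has order $\log j$ if $\nu=1$, and is bounded if $\nu<1$.

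By Theorem 1, the tipping point is bounded exactly when $\nu>1$. Within this family, the boundary is Zipf's law for audience sizes. All these technologies generate the same joint distribution for each pair of agents. Data on pairwise similarity therefore cannot reveal which case applies.

### 4.2. Common values and congestion

Suppose there is a finite state $\theta$, signals are exchangeable given $\theta$, and copying is independent of $\theta$. Let the net payoff be any function $u(A,\theta,s)$ that is nondecreasing in $A$. This includes regime-change games in which the threshold is the unknown state.

Copying leaves each signal's posterior about $\theta$ unchanged. After $t_N(\Lambda)$ it raises sCAD in every state. It then weakly raises the incentive of each participating type and weakly lowers that of each other type, so the equilibrium set expands. If $u$ is nonincreasing in $A$, the inequalities reverse and the equilibrium set shrinks.

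### 4.3. Should a regulator slow the spread of content?

Consider a regulator who expects the largest run and can reduce the amount of copying from $t'$ to $t$. If $t\ge t_N(\Lambda)$, the intervention weakly reduces the run, and she needs to know nothing further about payoffs or initial information. Below the tipping point she has no such guarantee. Under pairwise copying, Theorem 2 and Lemma 1 show that whenever $t<t'\le t_N$, the intervention strictly enlarges the maximal run in some threshold game with i.i.d. binary initial signals.

## References

Basak, D., J. Deb and A. Kuvalekar (2024). Similarity of information and collective action. arXiv:2407.14773.

Basak, D., J. Deb and A. Kuvalekar (2026). Similarity of information in games. arXiv:2603.28190.

Berestycki, J., N. Berestycki and V. Limic (2010). The Λ-coalescent speed of coming down from infinity. *Annals of Probability* 38.

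Dahleh, M., A. Tahbaz-Salehi, J. Tsitsiklis and S. Zoumpoulis (2016). Coordination with local information. *Operations Research* 64.

de Haan, L. and U. Stadtmüller (1985). Dominated variation and related concepts and Tauberian theorems for Laplace transforms. *Journal of Mathematical Analysis and Applications* 108.

de Martí, J. and P. Milán (2018). Regime change in large information networks. Barcelona GSE Working Paper 1049.

Donnelly, P. and T. Kurtz (1999). Particle representations for measure-valued population models. *Annals of Probability* 27.

Hénard, O. (2015). The fixation line in the Λ-coalescent. *Annals of Applied Probability* 25.

Kingman, J. F. C. (1982). The coalescent. *Stochastic Processes and their Applications* 13.

Kirman, A. (1993). Ants, rationality, and recruitment. *Quarterly Journal of Economics* 108.

Last, G. and M. Penrose (2017). *Lectures on the Poisson Process*. Cambridge University Press.

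Meyer, M. (1990). Interdependence in multivariate distributions: stochastic dominance theorems and an application to the measurement of ex post inequality under uncertainty. Nuffield College.

Pitman, J. (1999). Coalescents with multiple collisions. *Annals of Probability* 27.

Sagitov, S. (1999). The general coalescent with asynchronous mergers of ancestral lines. *Journal of Applied Probability* 36.

Schweinsberg, J. (2000). A necessary and sufficient condition for the Λ-coalescent to come down from infinity. *Electronic Communications in Probability* 5.

Tavaré, S. (1984). Line-of-descent and genealogical processes, and their applications in population genetics models. *Theoretical Population Biology* 26.

## A. Appendix: Proofs

We use three published results.

**Fact 1 (Pitman, 1999; Schweinsberg, 2000).** The $N$-agent coalescent is the restriction of a Λ-coalescent on a countably infinite set. Let $\gamma_b=\sum_{k=2}^b(k-1)\binom bk\lambda_{b,k}$, and suppose $\Lambda$ has no atom at 1. If $\sum_{b\ge2}1/\gamma_b<\infty$, the infinite coalescent almost surely has finitely many blocks at all $t>0$; it *comes down from infinity*. Otherwise it almost surely has infinitely many blocks at all $t$.

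**Fact 2 (Kingman, 1982).** Let $\Lambda=\delta_0$. Conditional on having $b$ blocks, the law of $\Pi_t$ does not depend on $t$. The block sizes, listed in uniformly random order, are then uniform on the $b$-tuples of positive integers that sum to $N$.

**Fact 3 (Harris–FKG inequality; see Last and Penrose, 2017, Chapter 20).** Consider two bounded measurable functions of a Poisson process. If adding points weakly raises one and weakly lowers the other, their covariance is nonpositive.

### A.1. Proof of Lemma 1

If the inequalities in part 1 hold, every incentive constraint that is satisfied under $\mathcal G$ is satisfied under $\mathcal F$.

Suppose the inequality fails at $(s,K)$. Set $\beta\equiv1$ and $\alpha(s)=-\mathbb E_{\mathcal G_s}h(I(K))$. Choose the other values of $\alpha$ so that the action prescribed by $K$ is strictly dominant for every other type. Type $s$ is indifferent under $\mathcal G$ and strictly prefers to deviate under $\mathcal F$. So $K$ is an equilibrium under $\mathcal G$ only.

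For part 2, sCAD gives the inequalities for $s\in K$. It gives those for $s\notin K$ because $I(K)=n-I(\mathcal S\setminus K)$. If sCAD fails at $(s,K,m)$, use the construction above with $h(A)=\mathbf 1\{A\ge m\}$. The only equilibrium under $\mathcal F$ is then $K\setminus\{s\}$. ∎

### A.2. Proof of Theorem 1

Let $\mu_i=\int(1-y)^i\Lambda(dy)$ and $\eta=\mu_1/2>0$. The sequence $\kappa_j$ is increasing and concave, with $\kappa_0=0$ and $\kappa_1=1$. Hence
$$\tfrac12(j-1)\kappa_j\le\sum_{l=1}^{j-1}\kappa_l\le j\kappa_j.\tag{2}$$
If $\xi$ is binomial with parameters $j$ and $y$, then
$$\mathbb E(\xi-1)^+=jy-1+(1-y)^j=y^2\sum_{l=1}^{j-1}\sum_{i=0}^{l-1}(1-y)^i.\tag{3}$$
So $\gamma_j=\sum_{l<j}\kappa_l$. By (2), the series in Theorem 1 and in Fact 1 converge or diverge together.

Let $R_t$ be the number of blocks of $\Pi_t$ other than agent 0's. Let $Z_t$ be the number of other agents in agent 0's block. Put $Q(j)=j^2(j-1)$, which is nonnegative and nondecreasing on the nonnegative integers. The main estimate is the following.

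**Lemma 2.** *Suppose $\sum_j1/(j\kappa_j)<\infty$. There is $T$, depending only on $\Lambda$, such that for all $N$, all $m\in[n]$ and all $t\ge T$,*
$$\mathbb E[Q(R_t);Z_t<m]\le\tfrac12\,\mathbb P(Z_t<m).$$

*Proof.* **Step 1: A monotone construction.** Let each $U\subseteq\{0,\dots,n\}$ with $|U|\ge2$ arrive at rate $\lambda_U=\lambda_{N,|U|}$. At an arrival, merge the blocks whose current *ranks* lie in $U$. The resulting process is the Λ-coalescent.

Call an arrival *inner* if $0\in U$ and *outer* otherwise. The two kinds form independent Poisson processes. For $j\le n$,
$$\sum_{U\ni0,\ U\cap[j]\ne\emptyset}\lambda_U=\kappa_j,\qquad\sum_{U\ni0}\lambda_U|U\cap[j]|=j.\tag{4}$$
Chebyshev's association inequality gives $\mu_{i+1}\ge\mu_1\mu_i$. With (2) and (3), this yields
$$\sum_{U\not\ni0}\lambda_U(|U\cap[j]|-1)^+=\sum_{l=1}^{j-1}\sum_{i=0}^{l-1}\mu_{i+1}\ge\eta(j-1)\kappa_j.\tag{5}$$

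For $r\in[n]$, let $R^r_t$ count the blocks that meet $[r]$ and do not contain 0. Thus $R^n_t=R_t$. These blocks have ranks $1,\dots,R^r_t$. An outer arrival therefore changes $R^r$ by the map
$$j\mapsto j-(|U\cap[j]|-1)^+,$$
and an inner arrival changes it by the map $j\mapsto j-|U\cap[j]|$. Both maps are nondecreasing and lie below the identity.

Let $W^r_t$ start at $r$ and respond only to outer arrivals. Then $W^r_t\ge1$ and $R^r_t\le W^r_t$. Adding an outer arrival weakly lowers every $W^r_t$.

**Step 2: Unconditional bounds.** For $j\ge1$ and $0\le j'\le j$,
$$Q(j)-Q(j')\ge j^2\min\{j-j',\,j-1\}.$$
By (5), outer arrivals lower $Q$ from state $j$ at expected rate at least $\eta\kappa_jQ(j)$. Since $\min\{|U\cap[j]|,j-1\}\ge|U\cap[j-1]|$, (4) shows that inner arrivals lower it at expected rate at least $Q(j)$.

Let $w(t)=\mathbb EQ(W^n_t)$. Then
$$w'(t)\le-\eta\,\mathbb E[\kappa_{W^n_t}Q(W^n_t)]\le-\eta w(t).$$
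Suppose $w(t)\ge2\cdot8^i$. The event $\{W^n_t<2^i\}$ contributes at most $8^i\le w(t)/2$ to $w(t)$, so $w'(t)\le-\eta\kappa_{2^i}w(t)/2$. Hence $w$ spends time at most $2\ln8/(\eta\kappa_{2^i})$ in $[2\cdot8^i,2\cdot8^{i+1}]$.

It follows that $w(T_0)\le2$ for every $N$, where
$$T_0=\frac{2\ln8}{\eta}\sum_{i\ge0}\frac1{\kappa_{2^i}}.$$
This is finite by Cauchy condensation. Also $\mathbb EQ(R_{T_0})\le w(T_0)$, and $R$ responds to both kinds of arrival. So for $t\ge T_0$,
$$w(t)\le2e^{-\eta(t-T_0)},\qquad\mathbb EQ(R_t)\le2e^{-(1+\eta)(t-T_0)}.\tag{6}$$

**Step 3: Conditioning on separation.** Let $D_r(t)$ be the event that agent 0's block contains no member of $[r]$ at date $t$. Write $a_r(t)$ for its probability, which is nonincreasing in $r$. Note that $a_1(t)=e^{-t}$.

The processes $R^r$ and $W^r$ agree until the first inner arrival that meets $[W^r]$, and separation ends exactly at that arrival. By (4),
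$$\mathbb P(D_r(t)\mid\text{outer arrivals})=\exp\Big(-\int_0^t\kappa_{W^r_u}\,du\Big).\tag{7}$$
Adding outer arrivals weakly raises (7) and weakly lowers $Q(W^n_t)$. Fact 3 gives
$$\mathbb E[Q(R_t);D_r(t)]\le\mathbb E[Q(W^n_t);D_r(t)]\le w(t)\,a_r(t).\tag{8}$$

**Step 4: Doubling.** Let $r\le r'\le\min\{2r,n\}$, and let $\tau$ be the first time at which $W^{r'}\le r$. Before $\tau$, (5) shows that $W^{r'}$ falls at expected rate at least $\eta r\kappa_{W^{r'}}$. Its total fall is at most $2r$. So $\tau$ has finite mean, and Dynkin's formula gives
$$\mathbb E\int_0^\tau\kappa_{W^{r'}_u}\,du\le2/\eta.$$
In (7) for $r'$, bound the integral over $[0,t]$ by the integral over $[0,\tau+t]$. The strong Markov property and Jensen's inequality give
$$a_{r'}(t)\ge\mathbb E\Big[e^{-\int_0^\tau\kappa_{W^{r'}_u}du}\,a_{W^{r'}_\tau}(t)\Big]\ge c\,a_r(t),\qquad c:=e^{-2/\eta}.\tag{9}$$

**Step 5: From separation to a small block.** For $0\le r\le n$, define
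$$H_r(z)=\binom{n-z}{r}\Big/\binom nr=\prod_{l=0}^{r-1}\Big(1-\frac z{n-l}\Big)^+.$$
This is nonincreasing in $z$, and $H_{2r}\le H_r^2$ when $2r\le n$. By exchangeability, $\mathbb P(D_r(t)\mid R_t,Z_t)=H_r(Z_t)$.

Given $m$, let $r\ge1$ be the least integer with $H_r(m)\le c/2$. It exists because $H_n(m)=0$. Put $r'=\min\{2r,n\}$. For $z\ge m$ we have $H_{r'}(z)\le\frac c2H_r(z)$. Indeed, the left side is zero if $r'=n$, and otherwise it is at most $H_r(m)H_r(z)$. Thus (9) gives
$$c\,a_r(t)\le a_{r'}(t)\le\mathbb P(Z_t<m)+\tfrac c2a_r(t),$$
and so
$$\mathbb P(Z_t<m)\ge\tfrac c2\,a_r(t).\tag{10}$$

*Case 1: $m\le n/2$.* By the minimality of $r$,
$$H_r(m-1)=\frac{n-m+1}{n-r+1}H_{r-1}(m)\ge\frac c4.$$
Using (8) and then (10),
$$\mathbb E[Q(R_t);Z_t<m]\le\frac4c\,\mathbb E[Q(R_t)H_r(Z_t)]\le\frac4c\,w(t)a_r(t)\le\frac8{c^2}\,w(t)\,\mathbb P(Z_t<m).$$

*Case 2: $m>n/2$.* Now $H_j(m)\le2^{-j}$, so $r\le r_0:=\lceil\log_2(2/c)\rceil$. Repeated use of (9) gives $a_r(t)\ge c^{r_0}e^{-t}$. By (10),
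$$\mathbb E[Q(R_t);Z_t<m]\le\mathbb EQ(R_t)\le2c^{-r_0-1}e^t\,\mathbb EQ(R_t)\,\mathbb P(Z_t<m).$$

By (6), in both cases the coefficient of $\mathbb P(Z_t<m)$ is at most $Ce^{-\eta t}$ for $t\ge T_0$, where $C$ depends only on $\Lambda$. Choose $T\ge T_0$ with $Ce^{-\eta T}\le1/2$. ∎

*Proof of part 1.* Fix $i$ and $m\in[n]$, and let $z=(n-i)/n$. Define $\psi(\pi)=\mathbb P(Y^i_t<m\mid\Pi_t=\pi)$, where the probability is over $J$ and does not depend on $t$. Write $R$ and $Z$ for the statistics of the partition $\pi$.

If $Z\ge m$, then $\psi$ vanishes at $\pi$ and at all its coarsenings. If $Z<m$, then $R\ge1$, and $Y^i_t<m$ requires one of the ranks $1,\dots,R$ to lie outside $J$. So $\psi(\pi)\le zR$, with equality when $R=1$.

Let $\mathcal L$ be the generator of the coalescent, and suppose $Z<m$. If $R=1$, the two blocks merge at rate 1, so $\mathcal L\psi(\pi)=-z$. If $R\ge2$, the total jump rate is at most $\binom{R+1}2\le R^2$, because each pair of blocks merges at rate 1. After a jump, $\psi\le z(R-1)$. Hence $\mathcal L\psi(\pi)\le zQ(R)$. In all cases,
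$$\mathcal L\psi(\pi)\le z\,(2Q(R)-1)\,\mathbf 1\{Z<m\}.$$
By Lemma 2, for $t\ge T$,
$$\frac d{dt}\mathbb P(Y^i_t<m)=\mathbb E\,\mathcal L\psi(\Pi_t)\le z\big(2\,\mathbb E[Q(R_t);Z_t<m]-\mathbb P(Z_t<m)\big)\le0.$$
By (1), $t_N(\Lambda)\le T$ for all $N$. Lemma 1 gives the inclusion of equilibrium sets.

*Proof of part 2.* Fix a signal $s$ with probability $p\in(0,1)$. At date $u$, the event in Proposition 2 has probability
$$p^2+\rho(u)\,p(1-p)-\mathbb E[p^{R_u+1}].$$
By Fact 1, the last term tends to zero as $N\to\infty$, for each fixed $u$. For large $N$ the probability is therefore strictly higher at $t'$ than at $t$. Proposition 2 rules out $\mathcal G^{t'}\succeq_{sCAD}\mathcal G^t$, and Lemma 1 supplies the threshold game. In particular $t_N(\Lambda)>t$ for large $N$, and $t$ was arbitrary. ∎

### A.3. Proof of Theorem 2

Let $p_b(t)$ be the probability of $b$ blocks, extended by zero to $t<0$. Thus $p_2=f_N$. Let $E_j$ be independent exponential variables with rates $\binom j2$. For $b\ge2$, the function $\binom b2p_b$ is the density of $E_N+\dots+E_b$. It is log-concave, being a convolution of log-concave densities.

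**Step 1: (a) ⇒ (b).** Since $f_N(0)=0<f_N(t')$, condition (a) forces $t>0$. For $b\ge3$, let $\varphi_b$ be the density of $E_{b-1}+\dots+E_2$. Then
$$\frac{p_2(t)}{p_b(t)}=\binom b2\int_0^\infty\frac{p_b(t-u)}{p_b(t)}\,\varphi_b(u)\,du,$$
which is nondecreasing in $t$ by log-concavity. So (a) implies $p_b(t')\le p_b(t)$ for every $b\ge2$.

By Fact 2, $\mathbb P(Y^i_t<m)$ is a combination of $p_2(t),\dots,p_N(t)$ with nonnegative coefficients that do not depend on $t$. It is therefore weakly lower at $t'$, and (1) gives (b).

**Step 2: (c) ⇒ (a).** Let signals be i.i.d. and binary, equal to $s$ with probability $1-\varepsilon$. Agent 0 is the only holder of $s$ precisely when her block is a singleton and all other blocks carry the other signal. So
$$\mathcal G^t_s(I(\{s\})=0)=\varepsilon\,\omega_Nf_N(t)+O(\varepsilon^2).$$
Here $\omega_N>0$ is the probability of the partition $\{\{0\},[n]\}$ given two blocks, which does not depend on $t$ by Fact 2. By (c), the left side is weakly lower at $t'$. Divide by $\varepsilon$ and let $\varepsilon\to0$.

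The implication (b) ⇒ (c) is immediate, and Lemma 1 gives (b) ⇔ (d).

**Step 3: The tipping point.** On $(0,\infty)$, $f_N$ is positive, analytic and log-concave, and it vanishes at both ends. So it rises strictly to a unique maximum and then falls strictly. By part 1, the maximizer is $t_N$.

The function $f_{N+1}$ is the convolution of $f_N$ with the density of $E_{N+1}$. Hence $f_{N+1}'=\binom{N+1}2(f_N-f_{N+1})$ and $f_{N+1}(t_N)<f_N(t_N)$. It follows that $t_{N+1}>t_N$.

**Step 4: The limit.** The partial fraction expansion of the Laplace transform of $E_N+\dots+E_2$ gives the classical formula (see Tavaré, 1984)
$$f_N(t)=\sum_{j=2}^N(-1)^j(2j-1)\binom j2e^{-\binom j2t}\prod_{l=1}^{j-1}\frac{N-l}{N+l}.$$
Let $f_\infty$ be the infinite series with each product replaced by 1. By dominated convergence, $f_N\to f_\infty$ and $f_N'\to f_\infty'$ on $(0,\infty)$.

The limit is nonnegative, log-concave, analytic and not identically zero, so it is positive. With $q=e^{-t}$,
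$$f_\infty'(t)=-\sum_{j\ge2}(-1)^j(2j-1)\binom j2^2q^{\binom j2}=-3q\,(1-15q^2+84q^5-300q^9+825q^{14}-\cdots).$$
The first four terms in parentheses sum to more than $0.0009$ at $q=0.274$, and to less than $-0.004$ at $q=0.275$. At both points the remaining terms alternate in sign and decrease, and the first is below $10^{-4}$. So $f_\infty'$ changes sign between these points.

The function $(\log f_\infty)'$ is analytic, nonincreasing and nonconstant, so it is strictly decreasing. It therefore has a unique zero $t^*$, and $0.274<e^{-t^*}<0.275$. Convergence of $f'_N$ on either side of $t^*$ gives $t_N\to t^*$. ∎

### A.4. Proof of Theorem 3

Because $\mathcal G^{t'}=(\mathcal G^t)^{t'-t}$, it suffices to compare date 0 with later dates. Define $g(0)=0$ and $g(k)=kh(k-1)$ for $1\le k\le N$.

For $k\in[n]$, start from binary signals with exactly $k$ uniformly placed holders of $s$. Let $M_t$ be the number of holders at date $t$. Marginals are preserved, so $\mathbb EM_t=k$. By (1) and exchangeability,
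$$\mathbb Eh(Y^{k-1}_t)=\mathbb Eg(M_t)/k.\tag{11}$$

If $g$ is convex, Jensen's inequality gives $\mathbb Eh(Y^{k-1}_t)\ge h(k-1)$. Also $Y^n_t=n$. By (1), the inequalities of Lemma 1 for $s\in K$ then hold for every $\Lambda$ and $\mathcal G$.

Conversely, under pairwise copying $M$ moves from $k$ to each of $k\pm1$ at rate $k(N-k)/2$. The derivative of (11) at $t=0$ is therefore
$$\tfrac{N-k}2\,\big(g(k+1)-2g(k)+g(k-1)\big).$$
If $g$ is not convex, one of the inequalities for $s\in K$ thus fails for small $t$, with binary signals.

The second difference of $g$ is $2d_1\ge0$ at $k=1$, and $(k+1)d_k-(k-1)d_{k-1}$ for $2\le k\le n$. So convexity of $g$ is the lower bound in the theorem.

The inequalities for $s\notin K$ are those for $s\in\mathcal S\setminus K$ with the aggregator $\tilde h(j)=-h(n-j)$, whose $j$th increment is $d_{N-j}$. By the same argument, they correspond to $(j+1)d_{N-j}\ge(j-1)d_{N-j+1}$ for $2\le j\le n$. With $k=N-j+1$, this is the upper bound.

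Lemma 1 now gives (1) ⇒ (2) and (3) ⇒ (1) in the statement of the theorem, and (2) ⇒ (3) is immediate. ∎

### A.5. Proof of Proposition 3

By (1), applied with $\mathcal G^t$ as the initial structure, it suffices to show that $\mathbb P(Y^i_u\ge i)\ge1/2$ for all $i$ and $u$.

Condition on $\Pi_u$ having $b$ blocks. Let $(L_1,\dots,L_b)$ be uniform on the $b$-tuples of positive integers that sum to $N$, and let $C_j=L_1+\dots+L_j$. List agent 0's block first and the others in random order. By Fact 2, the block sizes have the law of $L$ weighted by $bL_1/N$.

Let $\xi=|J\cap[b-1]|$. Given $\xi=j$, the other blocks counted by $Y^i_u$ are a uniformly random set of $j$ blocks. Hence
$$\mathbb P(Y^i_u\ge i\mid\xi=j)=\mathbb E\Big[\frac{bL_1}N;\,C_{j+1}>i\Big]=\mathbb E\Big[\frac{b\,C_{j+1}}{N(j+1)};\,C_{j+1}>i\Big]\ge\mathbb P(C_{j+1}>i).$$
The second equality uses exchangeability of $L$. The inequality holds because the weight has mean one and increases in $C_{j+1}$.

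The set $\{C_1,\dots,C_{b-1}\}$ is a uniform $(b-1)$-element subset of $[n]$. Let $\xi'$ be the size of its intersection with $[i]$. Then $C_{j+1}>i$ exactly when $\xi'\le j$. The variables $\xi$ and $\xi'$ are independent and have the same hypergeometric law. So $\mathbb P(Y^i_u\ge i)\ge\mathbb P(\xi'\le\xi)\ge1/2$.

For sharpness, take $N=2k$, start with exactly $k$ uniformly placed holders of $s$, and let $K=\{s\}$ and $h(A)=\mathbf 1\{A\ge k-1\}$. The expected benefit at date 0 is 1. The law of $M_u$ is symmetric about $k$, so by (11) the expected benefit at date $u$ is
$$\frac{\mathbb E[M_u;M_u\ge k]}k\le\frac12+\frac12\mathbb P(M_u=k)+\frac{\mathbb E|M_u-k|}k.$$
The identity in the proof of Proposition 1 gives $\mathbb E[M_u(N-M_u)]=k^2e^{-u}$. So $\mathbb E(M_u-k)^2\le k^2u$, and the last term is at most $\sqrt u$.

The jump chain of $M$ is a simple random walk absorbed at $0$ and $2k$. It makes $k$ expected visits to its starting point, each of mean length $k^{-2}$. Thus $\int_0^\infty\mathbb P(M_u=k)\,du=1/k$, and some $u\in(0,k^{-1/2}]$ has $\mathbb P(M_u=k)\le k^{-1/2}$. At that date the upper bound tends to $1/2$ as $k\to\infty$. ∎
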